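\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}

\title{Outlier Correction for Random Generative Models:\\
A Short Proof by Counting Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies exact recovery of the input of a Gaussian neural network when a constant fraction of its outputs is arbitrarily corrupted. Yi, Gao, Wang, Wu and Xu proved that $\ell_1$ minimization succeeds in this task, in two main theorems treating leaky ReLU and ReLU networks. We give a short, self-contained proof of both. If recovery fails, the failure is witnessed by a vertex of a polyhedron. A vertex is determined by some rows of a weight matrix, and the other rows are independent of it, so a union bound over vertices finishes the proof. No net, operator norm bound, Gaussian comparison inequality or theorem on Euclidean sections is used. For ReLU networks we obtain a stronger statement, in which all inputs are recovered simultaneously.
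\end{abstract}

\section{Introduction}

A generative model describes a signal in $\R^n$ as the output $G(z_0)$ of a neural network with a low-dimensional input $z_0\in\R^k$, and it can replace sparsity as a prior in signal recovery \cite{BJPD}. When some sensors fail, one observes $y=G(z_0)+\be$, where $\be$ has few nonzero entries of arbitrary size. In \cite{YGWWX}, Yi, Gao, Wang, Wu and Xu showed that, for Gaussian weights, minimizing $\|G(z)-y\|_1$ corrects a number of outliers proportional to $n$. They state two main theorems. The first \cite[Section 5]{YGWWX} treats leaky ReLU networks with arbitrary expansion ratios greater than one, and is proved by three net arguments. The second \cite[Section 6]{YGWWX} treats ReLU networks with large expansion ratios and a fixed input $z_0$. Its proof also controls the slope of a random piecewise linear function at every breakpoint, and then uses another net.

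Already the one-layer linear case is a well-studied theorem. In \cite{CT}, Cand\`es and Tao derived it from the restricted isometry property, which can in turn be proved by concentration and covering \cite{BDDW}. In \cite{Donoho}, Donoho obtained it from estimates of the angles of polytopes. In \cite{DMT,KP}, the authors used nets directly and found the optimal fraction of outliers for very tall matrices. The shortest derivations we know start from a substantial theorem: either Kashin's theorem on Euclidean sections of the $\ell_1$ ball \cite{Kashin}, as in \cite{Zhang}, or Gordon's escape theorem \cite{Gordon}, as in \cite[Section 15.2.1]{BSS}.

In this paper, we do not compare $\ell_1$ norms with the Euclidean norm at all. Recovery depends on a ratio of two $\ell_1$ norms, and this ratio is largest at a vector orthogonal to all the rows in some subset of the weight matrix. Such vectors form a finite test set with no approximation error. On each of them, the remaining rows produce i.i.d.\ Gaussian numbers, and one application of Markov's inequality suffices.

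Several ingredients come from earlier work. In \cite{ZKVRM,KZVRM}, the authors reduced the null space property to extreme points of small support, and applied this to structured matrices such as graph incidence matrices. A union bound over the subsets of a sample that determine a solution is the sample compression argument of Littlestone and Warmuth \cite{LW}. In \cite{FH}, Freeman and Haider compared two outputs of a ReLU layer using the neurons active at the midpoint of the inputs; inequality \eqref{eq:mid} below is theirs. In \cite{PKLDH}, the authors showed that a bias-free Gaussian ReLU layer with expansion ratio at least $10.5$ has, with high probability, enough active neurons at every input to be injective; see \cite{Xie} for the threshold. Lemma~\ref{lem:active} is a variant of that fact. We have not seen the extreme point reduction combined with the compression argument to prove $\ell_1$ recovery, even in the linear case.

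The contributions are the following: (1) we prove the leaky ReLU theorem, for every expansion ratio and every slope, by a single union bound; (2) we prove the ReLU theorem by one more union bound of the same kind; (3) the ReLU guarantee becomes uniform in $z_0$, and all constants are explicit.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:leaky} proves the leaky ReLU theorem, Section~\ref{sec:relu} proves the ReLU theorem, and Section~\ref{sec:conclusions} concludes.

\medskip\noindent
{\bf Notations:} We write $[n]=\{1,\dots,n\}$, and $K^c$ for the complement of $K$ in $[n]$. For a vector $x$ and a matrix $A$, we write $x_K$ and $A_K$ for the entries and the rows with indices in $K$. The number of nonzero entries of $x$ is $\|x\|_0$. A vector or matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\N(0,1)$.

\section{Problem Statement}\label{sec:problem}

We use the model of \cite[Sections 5 and 6]{YGWWX}. The widths $k=n_0,n_1,\dots,n_d=n$ satisfy
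\[
n_{i-1}=(1-\alpha_i)n_i,\qquad i=1,\dots,d,
\]
with constants $\alpha_i\in(0,1)$. The generator is
\[
G=f_d\circ\dots\circ f_1,\qquad f_i(x)=\sigma(H_ix+\delta_i),
\]
where the weights $H_i\in\R^{n_i\times n_{i-1}}$ and the biases $\delta_i\in\R^{n_i}$ are independent and standard Gaussian. The activation acts entrywise. It is either the leaky ReLU $\sigma(t)=\max(t,ht)$, with $h\in(0,1]$, or the ReLU $\sigma(t)=\max(t,0)$.

We say that $G$ \emph{corrects $l$ outliers} if, for every $z_0\in\R^k$ and every $\be\in\R^n$ with $\|\be\|_0\le l$, the problem
\begin{equation}\label{eq:l1}
\min_{z\in\R^k}\ \|G(z)-(G(z_0)+\be)\|_1
\end{equation}
has $z_0$ as its only minimizer.

\medskip\noindent
{\bf Remarks:} In a standard Gaussian matrix with $p$ columns, almost surely any $p$ or fewer rows are linearly independent, because a Gaussian vector lies in a given proper subspace with probability zero. We call this \emph{general position} and assume it throughout.

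\section{Recovery Guarantees for Leaky ReLU Generators}\label{sec:leaky}

The following statement is the first main theorem of \cite{YGWWX}, with the constant $c_1$ in its failure probability $e^{-c_1n}$ equal to $\log 2$.

\begin{theorem}[main theorem, leaky ReLU]\label{thm:leaky}
Let $\sigma$ be the leaky ReLU with $h\in(0,1]$, and let $\alpha_1,\dots,\alpha_d\in(0,1)$. There is $\rho^*>0$, depending only on $\alpha_d$ and $h$, such that $G$ corrects $\rho^*n$ outliers with probability at least $1-2^{-n}$.
\end{theorem}

We start from the usual recovery condition \cite{XWCT,YGWWX}, which is valid for any map $G$.

\begin{lemma}\label{lem:condition}
Suppose that for all $z\ne z_0$ the difference $\Delta=G(z)-G(z_0)$ satisfies $\|\Delta_K\|_1<\|\Delta_{K^c}\|_1$ whenever $|K|\le l$. Then $G$ corrects $l$ outliers.
\end{lemma}

\begin{proof}
Let $K$ be the support of $\be$. The objective in \eqref{eq:l1} equals $\|\be\|_1$ at $z_0$. At $z\neq z_0$ it equals
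$\|\Delta-\be\|_1\ge\|\be\|_1-\|\Delta_K\|_1+\|\Delta_{K^c}\|_1>\|\be\|_1$.
\end{proof}

We verify this condition in two steps. Lemma~\ref{lem:vertex} reduces a comparison of two $\ell_1$ norms to finitely many directions (compare \cite[Lemma 3]{ZKVRM}). Lemma~\ref{lem:key} checks these directions for a Gaussian matrix.

\begin{lemma}\label{lem:vertex}
Let $B$ and $C$ be matrices with $p\ge 1$ columns, where $B$ has rank $p$. The maximum of $\|Cw\|_1/\|Bw\|_1$ over $w\ne0$ is attained at a vector $v$ such that $Bv$ has at least $p-1$ zero entries.
\end{lemma}

\begin{proof}
The convex function $\|Cw\|_1$ attains its maximum over the polytope $\{w:\|Bw\|_1\le1\}$ at a vertex $v$, and $\|Bv\|_1=1$. Let $Z$ index the zero entries of $Bv$. If $|Z|\le p-2$, then the $|Z|+1$ linear equations
\[
(Bu)_Z=0,\qquad \sum_{j\notin Z}\operatorname{sign}((Bv)_j)\,(Bu)_j=0
\]
have a solution $u\ne0$. Then $\|B(v\pm tu)\|_1=1$ for small $t>0$, which is impossible at a vertex.
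\end{proof}

\begin{lemma}\label{lem:key}
For all $\beta,\eta\in(0,1]$ there is $\rho=\rho(\beta,\eta)\in(0,\beta]$ with the following property. If $A\in\R^{n\times p}$ is standard Gaussian, then with probability at least $1-2^{-n}$,
\begin{equation}\label{eq:key}
\|(Aw)_K\|_1<\eta\,\|(Aw)_S\|_1
\end{equation}
for all $w\ne0$ and all disjoint $K,S\subseteq[n]$ with $|K|\le\rho n$ and $|S|\ge p+\beta n$.
\end{lemma}

\begin{proof}
Let $g\sim\N(0,1)$. Since $\EE e^{-s\eta|g|}\to0$ as $s\to\infty$, we can choose first $s>0$ and then $\rho\in(0,\beta]$ so that
\begin{equation}\label{eq:choice}
\bigl(\EE e^{-s\eta|g|}\bigr)^{\beta}\le\tfrac1{16},
\qquad
\bigl(\EE e^{s|g|}\bigr)^{\rho}\le2.
\end{equation}
For $J\subseteq[n]$ with $|J|=p-1$, the kernel of $A_J$ is a line. Let $w_J$ be the unit vector on this line whose first nonzero entry is positive.

Suppose that \eqref{eq:key} fails for some $w$, $K$ and $S$. By Lemma~\ref{lem:vertex} with $B=A_S$ and $C=A_K$, it also fails at $w_J$ for some $J\subseteq S$. Thus, with $T=S\setminus J$,
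\begin{equation}\label{eq:bad}
\|(Aw_J)_K\|_1-\eta\,\|(Aw_J)_T\|_1\ge0.
\end{equation}

Now fix disjoint sets $J,K,T$ with $|J|=p-1$, $|K|\le\rho n$ and $|T|\ge\beta n$. The unit vector $w_J$ depends only on the rows in $J$, so the entries of $Aw_J$ outside $J$ are i.i.d.\ $\N(0,1)$. By Markov's inequality $\PP(X\ge0)\le\EE e^{sX}$, the event \eqref{eq:bad} has probability at most
\[
\bigl(\EE e^{s|g|}\bigr)^{|K|}\,\bigl(\EE e^{-s\eta|g|}\bigr)^{|T|}\le 2^n\,16^{-n}=8^{-n}.
\]
There are $4^n$ ordered triples of disjoint subsets of $[n]$. The total failure probability is therefore at most $4^n8^{-n}=2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaky}]
Let $\beta=\alpha_d/2$ and $\rho^*=\rho(\beta,h)$, and suppose that $H_d$ satisfies the conclusion of Lemma~\ref{lem:key} with $\eta=h$. Every layer is injective, since $H_i$ has full column rank and $\sigma$ is strictly increasing. Hence, for $z\ne z_0$, the corresponding inputs of the last layer differ by a vector $w\ne0$. Let $\Delta=G(z)-G(z_0)$ and $|K|\le\rho^*n$. Then $|K^c|\ge n-\beta n=n_{d-1}+\beta n$. From $h|a-b|\le|\sigma(a)-\sigma(b)|\le|a-b|$ and \eqref{eq:key} with $S=K^c$, we get
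\[
\|\Delta_K\|_1\le\|(H_dw)_K\|_1<h\,\|(H_dw)_{K^c}\|_1\le\|\Delta_{K^c}\|_1 .
\]
Lemma~\ref{lem:condition} completes the proof.
\end{proof}

\noindent
{\bf Remarks:} The bounds $\EE e^{-t|g|}\le1/t$ and $\EE e^{s|g|}\le2e^{s^2/2}\le2^{1+s^2}$ show that $s=16^{1/\beta}/\eta$ and $\rho=1/(1+s^2)$ satisfy \eqref{eq:choice}. This value of $\rho$ is very small. Like \cite{YGWWX}, we claim a positive fraction of correctable outliers and do not seek the best one.

\section{Recovery Guarantees for ReLU Generators}\label{sec:relu}

The second main theorem of \cite{YGWWX} assumes that all $\alpha_i$ are sufficiently close to $1$. For each fixed $z_0$, it gives recovery from all patterns of at most $\rho^*n$ outliers with probability at least $1-e^{-cn}$. We prove this on a single event that serves every $z_0$.

\begin{theorem}[main theorem, ReLU]\label{thm:relu}
Let $\sigma$ be the ReLU, and let $\alpha_1,\dots,\alpha_d\in[\frac{19}{20},1)$. There is an absolute constant $\rho^*>0$ such that $G$ corrects $\rho^*n$ outliers with probability at least
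\[
1-e^{-n_1/25}=1-e^{-cn},\qquad c=\frac1{25}\prod_{i=2}^d(1-\alpha_i).
\]
\end{theorem}

The lower bound $h|a-b|$ is no longer available. In its place we use the midpoint inequality of \cite{FH}:
\begin{equation}\label{eq:mid}
|\sigma(a)-\sigma(b)|\ge\tfrac12|a-b|\qquad\text{whenever } a+b\ge0 .
\end{equation}
To check it, assume $a\ge b$, so that $a\ge0$. The left side is $a-b$ if $b\ge0$, and it is $a\ge(a-b)/2$ if $b<0$.

Lemma~\ref{lem:key} holds for all sets $S$ at once, so we may apply it to the neurons that are active at a midpoint. It remains to show that there are always many of them, and again it is enough to look at vertices.

\begin{lemma}\label{lem:active}
Let $A\in\R^{n\times p}$ and $\delta\in\R^n$ be independent and standard Gaussian, with $n\ge20p$. With probability at least $1-e^{-2n/25}$, the vector $Ax+\delta$ has at least $n/10$ positive entries for every $x\in\R^p$.
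\end{lemma}

\begin{proof}
Suppose that $Ax+\delta$ has fewer than $n/10$ positive entries, and let $T$ index the other entries. The polyhedron $\{x':(Ax'+\delta)_T\le0\}$ is nonempty, and it contains no line because $A_T$ has rank $p$. So it has a vertex, which is $x_J=-A_J^{-1}\delta_J$ for some set $J$ of $p$ indices. The vector $Ax_J+\delta$ also has fewer than $n/10$ positive entries.

Now fix $J$ and condition on $(A_J,\delta_J)$. The entries of $Ax_J+\delta$ outside $J$ are i.i.d.\ $\N(0,1+\|x_J\|_2^2)$. Hence the number $X$ of positive entries is binomial with parameters $n-p$ and $1/2$, and $\EE X\ge\frac{19n}{40}=\frac n{10}+\frac{3n}8$. Hoeffding's inequality $\PP(X\le\EE X-t)\le e^{-2t^2/(n-p)}$, valid for $t\ge0$ \cite{Hoeffding}, gives $\PP(X<n/10)\le e^{-9n/32}$. The number of sets $J$ is $\binom np\le(en/p)^p\le(20e)^{n/20}\le e^{n/5}$. Since $\frac9{32}-\frac15>\frac2{25}$, the union bound proves the lemma.
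\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
We have $n_i\ge20n_{i-1}$ for all $i$. Let $\rho^*=\rho(\frac1{40},\frac12)$. Suppose that every layer satisfies the conclusion of Lemma~\ref{lem:active}, and that $H_d$ satisfies the conclusion of Lemma~\ref{lem:key} with $\beta=\frac1{40}$ and $\eta=\frac12$. Put $q=e^{-2n_1/25}$, so that $q<\frac14$ because $n_1\ge20$. Since $n_i\ge i\,n_1$ and $2^{-n}\le q^2$, our assumptions fail with probability at most
\[
\sum_{i\ge1}q^i+q^2\le2q\le\sqrt q=e^{-n_1/25}.
\]

Consider two inputs $x\ne x'$ of layer $i$. Let $w=x-x'$, and let $I$ index the positive entries of $H_i\frac{x+x'}2+\delta_i$. Then $|I|\ge n_i/10$, and \eqref{eq:mid} gives
\begin{equation}\label{eq:lower}
|(f_i(x)-f_i(x'))_j|\ge\tfrac12|(H_iw)_j|\qquad\text{for all } j\in I.
\end{equation}
Since $|I|\ge n_{i-1}$, general position gives $(H_iw)_I\ne0$. Thus every layer is injective.

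For $z\ne z_0$, the corresponding inputs $x,x'$ of the last layer are therefore distinct. Define $w$ and $I$ as above with $i=d$, and let $\Delta=G(z)-G(z_0)$. If $|K|\le\rho^*n$, then $S=I\setminus K$ has at least $\frac n{10}-\frac n{40}\ge n_{d-1}+\frac n{40}$ elements. Since $\sigma$ is $1$-Lipschitz, \eqref{eq:key} and \eqref{eq:lower} give
\[
\|\Delta_K\|_1\le\|(H_dw)_K\|_1<\tfrac12\|(H_dw)_S\|_1\le\|\Delta_{K^c}\|_1 .
\]
Lemma~\ref{lem:condition} completes the proof.
\end{proof}

\noindent
{\bf Remarks:} The exponent in Theorem~\ref{thm:relu} has the right order, even for a fixed $z_0$ and no outliers. With probability $2^{-n_1}$, all entries of $H_1z_0+\delta_1$ are negative, and then $G$ is constant near $z_0$.

\section{Conclusions}\label{sec:conclusions}

We proved both main theorems of \cite{YGWWX} by testing Gaussian matrices at vertices determined by their own rows. The leaky ReLU theorem needs one union bound and Markov's inequality. The ReLU theorem needs a second union bound and a tail estimate for fair coins, and it then holds for all inputs simultaneously.

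\begin{thebibliography}{99}
\bibitem{KZVRM} M.~D. Kaba, M.~Zhao, R.~Vidal, D.~P. Robinson and E.~Mallada.
What is the largest sparsity pattern that can be recovered by 1-norm minimization?
arXiv:1910.05652, 2019.
\end{thebibliography}

\end{document}
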